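# The Trace Test of the Edge-Based SDP Relaxation Tolerates Small Noise for Generic Sensor Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When distances are exact, the edge-based semidefinite programming (ESDP) relaxation of Wang, Zheng, Ye, and Boyd certifies the position of a sensor by a zero individual trace. Pong and Tseng showed that this certificate can fail under noise, and they restored it by modifying the relaxation with a known noise bound. We prove that for generic sensor positions no modification is needed. The result holds in every dimension, for every graph in which each sensor is connected to an anchor, and for all sensor positions outside an algebraic hypersurface. Once the noise and the barrier parameter are small, the sensors on the central path of the original $\ell_1$ model fall into two groups. Those that pass the noiseless test have trace and position error at most linear in the noise plus the barrier parameter. All others have trace bounded away from zero. The constants depend on the network. The linear rate is optimal, and neither conclusion survives without genericity. For generic positions, we also characterize the first group by a single equilibrium stress.

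**Key words.** sensor network localization, semidefinite programming, individual trace, error bound, equilibrium stress

**AMS subject classifications.** 90C22, 90C31, 52C25

## 1. Introduction

Range measurements in a sensor network are never exact, and they often determine only some of the sensors. A localization method should therefore report which of its position estimates can be trusted. Semidefinite programming (SDP) relaxations provide a natural indicator, the individual trace. This paper asks whether that indicator remains reliable when the measurements contain errors.

The model is as follows. The sensors $V=\{1,\dots,n\}$ have unknown positions $P=[p_1,\dots,p_n]\in R^{d\times n}$, and the anchors $a_1,\dots,a_m\in R^d$ are known. The edge set $E=N_x\cup N_a$ consists of the measured sensor–sensor pairs $N_x$ and sensor–anchor pairs $N_a$. We assume throughout that every sensor is joined by a path to some anchor. For $X=[x_1,\dots,x_n]$, define $q(X)\in R^E$ by
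$$
q(X)_{ij}=\|x_i-x_j\|^2\quad \forall (i,j)\in N_x,\qquad q(X)_{ik}=\|x_i-a_k\|^2\quad \forall (i,k)\in N_a .
$$
The data are $b=q(P)+\delta$, where $\delta$ is an arbitrary noise vector.

The SDP relaxation of [2, 15] replaces $X^TX$ by a matrix $Y\succeq X^TX$. The number $t_i=Y_{ii}-\|x_i\|^2$ is the *individual trace* of sensor $i$. Wang, Zheng, Ye, and Boyd [18] introduced cheaper node-based (NSDP) and edge-based (ESDP) relaxations. Their main result [18, Theorem 4.2] is the trace test for ESDP: if $\delta=0$ and $t_i=0$ at a max-rank solution, then $x_i=p_i$. A related test for a second-order cone relaxation is given in [17].

The closest later work is that of Pong and Tseng [14]. They proved the converse of the test for exact data, and they showed by an example that with inexact data a zero trace does not imply accuracy. They then proposed a different relaxation, $\rho$-ESDP, which takes bounds on the noise as input. At its analytic center, for small noise, the trace test is valid and the error is $O(\sqrt{t_i})$. This theory was extended to lower bound constraints in [13], and the noiseless test was extended to a sum-of-squares relaxation in [10]. Stability under noise has also been studied for networks that are localizable as a whole [1, 11]. Those results do not address which sensors of a partially localizable network can be trusted.

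We show that the failure found in [14] is exceptional. Let $L$ be the set of sensors that pass the test with exact data. For generic $P$, and for sufficiently small noise $\delta$ and barrier parameter $\mu$, the central path of the unmodified noisy model of [18] satisfies
$$
\|x_i-p_i\|+t_i\le C(\|\delta\|_1+\mu)\quad \forall i\in L,\qquad\qquad t_i\ge c\quad\forall i\notin L,
\tag{1.1}
$$
where $C,c>0$ depend only on the graph, the anchors, and $P$. Under the same assumptions on $P$ and $\delta$, a zero trace at any max-rank optimal solution implies an error of $O(\|\delta\|_1)$. This is Theorem 4.5.

Compared with [14], the solver needs no information about the noise, and the error has the optimal linear order. For $\rho$-ESDP itself, with a uniform tolerance at least twice the noise, the bound $O(\sqrt{t_i})$ improves to $O(t_i)$. The price is genericity, which [14] does not assume and which cannot be dropped from (1.1).

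Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. A statement holds *for generic $P$* if it holds wherever some nonzero polynomial in the $dn$ sensor coordinates does not vanish. The polynomial may depend on the graph and the anchors, and the anchors need not be generic. Such statements hold on an open set of full measure. There are finitely many graphs on the given nodes, so the statements also apply when the graph is determined from $P$ by a radio range.

## 2. The ESDP model with noisy distances

The variable of ESDP is a partial matrix
$$
Z=\begin{pmatrix}I_d&X\\X^T&Y\end{pmatrix},
$$
in which only the entries $Y_{ii}$, $i\in V$, and $Y_{ij}=Y_{ji}$, $(i,j)\in N_x$, of $Y$ are specified. Its *blocks* are the principal submatrices formed by the first $d$ indices together with either one sensor or the two ends of an edge of $N_x$. The one-sensor blocks are redundant except at sensors with no sensor neighbor. We write $\nu$ for the sum of the orders of all blocks.

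We call $Z$ a *point* if all its blocks are positive semidefinite. Let $T=Y-X^TX$ on the specified entries, so that $t_i=T_{ii}$. By Schur complements, $Z$ is a point if and only if $T$ belongs to the closed convex cone
$$
K=\{T:\ T_{ii}\ge0\ \ \forall i,\quad T_{ij}^2\le T_{ii}T_{jj}\ \ \forall (i,j)\in N_x\}.
$$
This cone contains the specified part of every matrix $U^TU$. We often describe a point by the pair $(X,T)$, but convex combinations are always taken in the variable $Z$.

The squared distances fitted by $Z$ are
$$
A(Z)=q(X)+\Delta T,\qquad (\Delta T)_{ij}=T_{ii}+T_{jj}-2T_{ij},\qquad (\Delta T)_{ik}=T_{ii}.
$$
The map $A$ is affine in $Z$. Let $F(b)$ be the convex set of points with $A(Z)=b$. The noiseless ESDP asks for a point of $F(q(P))$, and the noisy model of [18] is
$$
\text{minimize}\quad\|A(Z)-b\|_1\quad\text{over all points } Z.
\tag{2.1}
$$
We measure a point against the true data by its *residual* $r(Z)=\|A(Z)-q(P)\|_1$.

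We record two elementary facts. First,
$$
\|x_i-x_j\|^2+(\sqrt{t_i}-\sqrt{t_j})^2\le A(Z)_{ij},\qquad \|x_i-a_k\|^2+t_i=A(Z)_{ik}.
$$
Following paths from the anchors shows that the points with residual below any given bound form a bounded set. Second, as observed in [18], the point $(1-\theta)Z+\theta\hat Z$, $0\le\theta\le1$, corresponds to the pair
$$
\bigl(X+\theta U,\ \ (1-\theta)T+\theta\hat T+\theta(1-\theta)U^TU\bigr),\qquad U=\hat X-X.
\tag{2.2}
$$

For $S\subset V$, the *subnetwork* $S$ consists of the sensors in $S$, all anchors, and the set $E(S)$ of edges between these nodes. A subscript $S$ denotes the corresponding object for the subnetwork, or a restriction to it. A subnetwork need not be connected to the anchors. The next proposition is essentially the trace test of [18].

**Proposition 2.1.** *Suppose that $F_S(b)$ is nonempty, and let $O$ be the set of sensors whose trace vanishes on all of $F_S(b)$. Then $x_i$ is constant on $F_S(b)$ for each $i\in O$, and some point of $F_S(b)$ has $t_i>0$ for all $i\in S\setminus O$.*

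*Proof.* By (2.2), the midpoint of two points with different values of $x_i$ has $t_i>0$. This proves the first claim. For the second, choose for each $i\in S\setminus O$ a point with $t_i>0$, and average these points. The traces are concave by (2.2), so they are all positive at the average. ∎

A *max-rank* element of a convex set of points is one that maximizes the sum of the ranks of the blocks. Such an element has $t_i>0$ whenever some element of the set does. Otherwise, passing to their midpoint would raise the rank of the block of sensor $i$ without lowering any other rank.

Define
$$
L_S=L_S(P)=\{i\in S:\ t_i=0\ \text{on all of}\ F_S(q_S(P))\},\qquad L=L_V.
$$
Thus $L$ is the set of sensors that pass the noiseless test. A solution of the whole network restricts to a solution of every subnetwork, so
$$
L_S\subset L\qquad\forall S\subset V.
\tag{2.3}
$$
By Proposition 2.1, $L_S=S$ if and only if $F_S(q_S(P))$ consists of the single point $(P_S,0)$.

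Section 3 shows that zero traces are determined within subnetworks and derives two consequences of genericity. Section 4 proves (1.1), and Section 5 treats the other relaxations.

## 3. Theoretical analyses of subnetworks

### 3.1. Relation between a subnetwork and the whole network

The first lemma uses the fact that each entry $T_{ij}$ occurs in only one block. Moving a fraction $\theta$ toward another solution of a subnetwork disturbs the edges that leave it by $O(\theta)$. The same move creates a slack of order $\sqrt\theta$ in those edges.

**Lemma 3.1.** *Let $0<\gamma\le1\le R$ and $\theta=\gamma^2/(4R^2+R)^2$. Let $Z$ be a point of the network, and let $\hat Z$ be a point of the subnetwork $S$ with $A_S(\hat Z)=A_S(Z_S)$. Suppose that all of $\|x_i\|,t_i,\|\hat x_i\|,\hat t_i$ are at most $R$, and that for some $S_0\subset S$:*

1. *$\hat x_i=x_i$ and $\hat t_i=t_i$ for $i\in S_0$;*
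2. *$\hat t_i\ge\gamma$ and $t_i\le\theta\gamma/4$ for $i\in S\setminus S_0$;*
3. *$t_j\ge\gamma$ for $j\in V\setminus S$.*

*Then there is a point $\tilde Z$ with $A(\tilde Z)=A(Z)$ and $\tilde t_i\ge\theta\gamma$ for all $i\in V\setminus S_0$.*

*Proof.* On $S$, let $\tilde Z_S=(1-\theta)Z_S+\theta\hat Z$. On $V\setminus S$, let $\tilde Z$ agree with $Z$. By (2.2), the traces satisfy the stated bound, and $(\tilde x_i,\tilde t_i)=(x_i,t_i)$ for $i\in S_0$. All edges within either subnetwork keep their fitted values and have semidefinite blocks.

It remains to treat an edge $(i,j)\in N_x$ with $i\in S$ and $j\notin S$. Define $\tilde T_{ij}$ by requiring $A(\tilde Z)_{ij}=A(Z)_{ij}$. We must check that $|\tilde T_{ij}|\le\sqrt{\tilde t_it_j}$.

If $i\in S_0$, then $\tilde T_{ij}=T_{ij}$ and the inequality holds. Let $i\in S\setminus S_0$. With $x_j$ held fixed, the function
$$
g=\|x_i-x_j\|^2+t_i=Y_{ii}-2x_j^Tx_i+\|x_j\|^2
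$$
is affine in $(x_i,Y_{ii})$. Its values at $Z_S$ and $\hat Z$ lie in $[0,4R^2+R]$. Hence
$$
|\tilde T_{ij}-T_{ij}|=\tfrac{\theta}{2}\,|g(\hat Z)-g(Z_S)|\le\tfrac\theta2(4R^2+R)=\tfrac12\gamma\sqrt\theta\le\tfrac12\sqrt{\theta\gamma t_j}.
$$
Also $|T_{ij}|\le\sqrt{t_it_j}\le\frac12\sqrt{\theta\gamma t_j}$. Adding the two bounds gives $|\tilde T_{ij}|\le\sqrt{\theta\gamma t_j}\le\sqrt{\tilde t_it_j}$. ∎

It follows that the sensors that fail the test give no help to those that pass it. This needs no genericity.

**Theorem 3.2.** *For every $P$, we have $L_L=L$. Thus $L$ is the largest set of sensors whose subnetwork has a unique noiseless ESDP solution.*

*Proof.* By Proposition 2.1, choose $Z\in F(q(P))$ with $t_j>0$ for all $j\notin L$. Likewise choose $\hat Z\in F_L(q_L(P))$ with $\hat t_i>0$ for all $i\in L\setminus L_L$. For $i\in L_L$, both points have position $p_i$ and trace zero.

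Lemma 3.1 therefore applies with $S=L$, $S_0=L_L$, $\gamma$ small, and $R$ large. It gives a point of $F(q(P))$ whose traces are positive on $L\setminus L_L$. By the definition of $L$, this set is empty. Maximality follows from (2.3). ∎

### 3.2. Generic configurations

We use the following standard facts about semialgebraic sets; see [3, 8].

* **(S1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic.
* **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map can be partitioned into finitely many semialgebraic sets on each of which the map is continuous.
* **(S3)** A nonempty semialgebraic set $D$ satisfies $\dim(\overline D\setminus D)<\dim D$, and its Zariski closure has dimension $\dim D$. The dimension of a finite union is the largest dimension of its members. A semialgebraic subset of $R^N$ has dimension $N$ if and only if it has an interior point.

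Let $Q_S=q_S(R^{d\times S})$ be the set of data for the subnetwork $S$ that can be realized in $R^d$.

**Lemma 3.3.** *For each nonempty $S$, there is a map $Z^S$ on $Q_S$ such that $Z^S(b)\in F_S(b)$, and $t_i(Z^S(b))=0$ only if $t_i$ vanishes on all of $F_S(b)$. For generic $P$, this map is continuous at $q_S(P)$, and*
$$
\{i\in S:\ t_i(Z^S(b))=0\}=L_S(P)\qquad\text{for all } b\in Q_S \text{ near } q_S(P).
$$

*Proof.* By Proposition 2.1, (S1), and (S2), there is a semialgebraic map $Z^S$ with the first two properties. Partition $Q_S$ into finitely many semialgebraic sets $D_l$ on each of which $Z^S$ is continuous and has a constant set of zero traces.

Let $N=\bigcup_l(\overline{D_l}\setminus D_l)$. By (S3), the Zariski closure of $N$ has dimension less than $\dim Q_S$. Hence some polynomial $f$ vanishes on $N$ but not on all of $Q_S$, and $f\circ q_S$ is a nonzero polynomial.

Suppose that $f(q_S(P))\ne0$. Then $q_S(P)$ lies in one set $D_l$ and in the closure of no other. A neighborhood of $q_S(P)$ in $Q_S$ is therefore contained in $D_l$, which gives both conclusions. ∎

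Let $J_S(X)$ be the Jacobian of $q_S$ at $X$. Since $q_S$ is quadratic,
$$
q_S(X+U)=q_S(X)+J_S(X)U+\Delta_S(U^TU).
\tag{3.1}
$$
The next lemma says that a unique solution is generically also unique to first order. For the full SDP, a closely related statement is the theorem of Gortler and Thurston [9] on generic universal rigidity. Our proof combines a fixed point argument with the averaging technique of rigidity theory; see, e.g., [7].

**Lemma 3.4.** *For generic $P$ and every nonempty $S$ with $L_S(P)=S$, the system*
$$
J_S(P)U+\Delta_SW=0,\qquad U\in R^{d\times S},\quad W\in K_S,
\tag{3.2}
$$
*has only the solution $(U,W)=(0,0)$.*

*Proof.* Fix $S$. Let $D\subset R^{d\times S}$ be the set of configurations at which the subnetwork has a unique noiseless solution but (3.2) has a nonzero solution. This set is semialgebraic. By (S3), it suffices to show that its interior is empty.

Suppose not. By (S2) and (S3), $D$ contains a closed ball, with center $P_0$ and radius $\eta>0$, on which there is a continuous map $X\mapsto(U(X),W(X))$ satisfying
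$$
J_S(X)U(X)+\Delta_SW(X)=0,\qquad W(X)\in K_S,\qquad \|(U(X),W(X))\|=1.
$$
The map $X\mapsto P_0+\eta U(X)$ sends the ball into itself. By Brouwer's theorem it has a fixed point $X$. Write $U=U(X)$ and $W=W(X)$, so that $X-\eta U=P_0$.

By (3.1), the point $(X+\eta U,\,2\eta W)$ has fitted values
$$
q_S(X+\eta U)+2\eta\Delta_SW=q_S(X-\eta U)+2\eta\bigl(J_S(X)U+\Delta_SW\bigr)=q_S(P_0).
$$
This point equals $(P_0+2\eta U,\,2\eta W)$, which differs from $(P_0,0)$. That contradicts uniqueness at $P_0$. ∎

There are finitely many sets $S$, so for generic $P$ the conclusions of Lemmas 3.3 and 3.4 hold for all of them at once.

## 4. Theoretical analyses of noisy ESDP

### 4.1. The dual certificate and the sensors in $L$

A *stress* of the subnetwork $S$ at $X$ is a vector $\omega\in R^{E(S)}$ with $J_S(X)^T\omega=0$. Define the symmetric matrix $M(\omega)$, indexed by $S$, by
$$
M(\omega)_{ii}=\sum_{e\in E(S),\ e\ni i}\omega_e,\qquad M(\omega)_{ij}=-|\omega_{ij}|\ \ \text{on edges},
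$$
with zeros elsewhere. The link between such matrices and $2\times2$ semidefinite blocks is known from [4]. We need only the following inequality. If $W\in K_S$ and $w_i=\sqrt{W_{ii}}$, then
$$
\omega^T\Delta_SW\ge w^TM(\omega)w,
\tag{4.1}
$$
with equality when $W_{ij}=\operatorname{sign}(\omega_{ij})w_iw_j$ on all edges.

**Lemma 4.1.** *Let $X$ be any configuration of the subnetwork $S$, and let $\omega$ be a stress at $X$ with $\|\omega\|=1$ and $\lambda=\lambda_{\min}(M(\omega))>0$. Let $Z'=(X',T')$ be a point of the subnetwork, and put $h=A_S(Z')-q_S(X)$. Then*
$$
\sum_{i\in S}t_i'\le\frac{\|h\|}{\lambda}.
$$
*If also $\sigma=\min_{\|U\|=1}\|J_S(X)U\|>0$, and $\kappa$ is the largest degree of a sensor, then*
$$
\|X'-X\|\le\Bigl(1+\frac{2\kappa}{\lambda}\Bigr)\frac{\|h\|}{\sigma}.
$$

*Proof.* Put $U=X'-X$ and $W=T'+U^TU\in K_S$. By (3.1), $h=J_S(X)U+\Delta_SW$. Multiplying by $\omega^T$ and using (4.1) gives
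$$
\|h\|\ge\omega^Th\ge\lambda\sum_{i\in S}W_{ii}\ge\lambda\sum_{i\in S}t'_i.
$$
Since $0\le(\Delta_SW)_{ij}\le2(W_{ii}+W_{jj})$, we have $\|\Delta_SW\|\le2\kappa\sum_iW_{ii}\le2\kappa\|h\|/\lambda$. Finally, $\sigma\|U\|\le\|h\|+\|\Delta_SW\|$. ∎

A dual condition that is sufficient for localizing the whole network appears in [18, Proposition 4.7]. For generic positions, one stress describes $L$ exactly.

**Theorem 4.2.** *For generic $P$ with $L\neq\emptyset$, the set $L$ is the largest set of sensors whose subnetwork has a stress $\omega$ at $P$ with $M(\omega)\succ0$, and $J_L(P)$ is injective. Consequently, there is $C_0>0$ such that every point $Z$ satisfies*
$$
\|x_i-p_i\|+t_i\le C_0\,r(Z)\qquad\forall i\in L.
\tag{4.2}
$$

*Proof.* If a subnetwork $S$ has such a stress, then Lemma 4.1 with $h=0$ gives $L_S=S$. Hence $S\subset L$ by (2.3).

Conversely, by Theorem 3.2 and Lemma 3.4, system (3.2) with $S=L$ has only the zero solution. Taking $W=0$ shows that $J_L(P)$ is injective. Moreover, the compact convex set
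$$
\Bigl\{\Delta_LW:\ W\in K_L,\ \sum_iW_{ii}=1\Bigr\}
$$
is disjoint from the range of $J_L(P)$. Strict separation gives a vector $\omega$ orthogonal to this range such that $\omega^T\Delta_LW>0$ for all nonzero $W\in K_L$.

By the equality case of (4.1), $w^TM(\omega)w>0$ for every nonzero $w\ge0$. The off-diagonal entries of $M(\omega)$ are nonpositive, so $w^TM(\omega)w\ge|w|^TM(\omega)|w|$ for every $w$. Thus $M(\omega)\succ0$. Now (4.2) follows from Lemma 4.1 with $X=P_L$ and $Z'=Z_L$. ∎

### 4.2. The sensors outside $L$

The main step is to show that small noise cannot force the trace of a sensor outside $L$ to be small. No linearization at $P$ can show this, because a point with small residual may be close to a different realization of the data. We work instead with the data that such a point fits.

**Theorem 4.3.** *For generic $P$, there are $c_0,\varepsilon_0>0$ with the following property. For every point $Z$ with $r(Z)\le\varepsilon_0$, there is a point $\tilde Z$ such that*
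$$
A(\tilde Z)=A(Z)\qquad\text{and}\qquad\tilde t_i\ge c_0\quad\forall i\notin L.
$$

*Proof.* Suppose that the claim fails. Then there are points $Z^k=(X^k,T^k)$ with $r(Z^k)\to0$, and numbers $c_k\to0$, such that
$$
\text{every point of } F(A(Z^k)) \text{ has } t_i<c_k \text{ for some } i\notin L.
\tag{4.3}
$$
The sequence is bounded, so we may assume that it converges to a point $Z^0$. Let
$$
S=\{i:\ t_i(Z^0)=0\}.
$$
If $S$ is empty, then $Z^k$ itself contradicts (4.3) for large $k$. Assume that $S\ne\emptyset$.

The diagonal of $T^k_S$ tends to zero and $T^k_S\in K_S$, so $T_S^k\to0$. Therefore
$$
b^k:=q_S(X_S^k)=A_S(Z_S^k)-\Delta_ST_S^k\ \longrightarrow\ q_S(P).
$$
The vectors $b^k$ belong to $Q_S$. Thus Lemma 3.3 applies to them, whether or not $X_S^k$ tends to $P_S$. Write $Z^S(b^k)=(\hat X^k,H^k)$, and define
$$
\hat Z^k=(\hat X^k,\ H^k+T^k_S).
\tag{4.4}
$$
Since $K_S$ is a convex cone, $\hat Z^k$ is a point of the subnetwork. Its fitted values are
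$$
A_S(\hat Z^k)=b^k+\Delta_ST_S^k=A_S(Z^k_S).
$$

We verify the hypotheses of Lemma 3.1 for $Z^k$ and $\hat Z^k$, with $S_0=L_S(P)$ and $k$ large. Both sequences converge, the second by Lemma 3.3. Hence a common bound $R$ exists.

* Let $i\in S_0$. By Lemma 3.3, $t_i$ vanishes on all of $F_S(b^k)$. This set contains both $(X_S^k,0)$ and $(\hat X^k,H^k)$. By Proposition 2.1, $\hat x_i^k=x_i^k$. Also $H^k_{ii}=0$, so $\hat t_i^k=t_i^k$.
* Let $i\in S\setminus S_0$. Then $\hat t^k_i\ge H_{ii}^k\to t_i(Z^S(q_S(P)))>0$, while $t_i^k\to0$.
* Let $j\notin S$. Then $t_j^k\to t_j(Z^0)>0$.

Choose $\gamma\in(0,1]$ smaller than all these positive limits. The number $\theta$ in Lemma 3.1 does not depend on $k$, so $t_i^k\le\theta\gamma/4$ on $S$ for large $k$.

The lemma gives a point of $F(A(Z^k))$ with trace at least $\theta\gamma$ at every sensor outside $L_S(P)$. By (2.3), this includes every sensor outside $L$. This contradicts (4.3) for large $k$. ∎

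### 4.3. The trace test

Let $B(Z)=-\sum_\beta\log\det Z_\beta$, where $Z_\beta$ ranges over the blocks. For $\mu>0$, the *central path* point $Z(\mu)$ of (2.1) is the $Z$-part of the solution of
$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sum_{e\in E}(y_e+z_e)+\mu\Bigl(B(Z)-\sum_{e\in E}\log (y_ez_e)\Bigr)\\[2mm]
\text{subject to}&A(Z)-y+z=b,\quad y,z>0,\quad Z_\beta\succ0\ \ \forall\beta .
\end{array}
$$
The standard bound on the duality gap [5, Section 11.6] shows that $\sum_e(y_e+z_e)$ exceeds the optimal value of (2.1) by at most $(\nu+2|E|)\mu$. We write $Z(0)$ for any limit point of $Z(\mu)$ as $\mu\downarrow0$.

The following property of analytic centers is well known, and estimates of this kind underlie [14].

**Lemma 4.4.** *Suppose that $Z$ has positive definite blocks and minimizes $B$ over a convex set of points. Then $t_i(Z')\le\nu\,t_i(Z)$ for every $Z'$ in the set and every sensor $i$.*

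*Proof.* The derivative of $B$ at $Z$ in the direction $Z'-Z$ is nonnegative, so $\sum_\beta\operatorname{Tr}(Z_\beta^{-1}Z'_\beta)\le\nu$. Each term is nonnegative, and hence $Z'_\beta\preceq\nu Z_\beta$ for every block. Evaluating this inequality for the block of sensor $i$ at the vector $(-x_i;1)$ gives $t_i(Z')+\|x'_i-x_i\|^2\le\nu\,t_i(Z)$. ∎

We can now prove the main result.

**Theorem 4.5.** *Fix the dimension, the anchors, and a graph in which every sensor is joined by a path to an anchor. For generic $P$, there are constants $C,c,\varepsilon>0$ such that the following statements hold for every noise vector with $\|\delta\|_1\le\varepsilon$.*

(a) *If $t_i=0$ at a max-rank optimal solution of (2.1), then $i\in L$ and*
$$
\|x_i-p_i\|\le C\|\delta\|_1 .
$$

(b) *For $0\le\mu\le\varepsilon$, the point $Z(\mu)$ satisfies*
$$
\|x_i-p_i\|+t_i\le C(\|\delta\|_1+\mu)<c\quad\forall i\in L,\qquad\qquad t_i\ge c\quad\forall i\notin L.
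$$
*In particular, $t_i<c$ if and only if sensor $i$ passes the noiseless test.*

*Proof.* Let $C_0,c_0,\varepsilon_0$ be given by Theorems 4.2 and 4.3, with $C_0=1$ if $L$ is empty. Put
$$
N=\nu+2|E|,\qquad C=NC_0,\qquad c=c_0/\nu .
$$
Choose $\varepsilon>0$ with $(N+2)\varepsilon\le\varepsilon_0$ and $2C\varepsilon<c$. The point $(P,0)$ shows that the optimal value of (2.1) is at most $\|\delta\|_1$.

(a) An optimal solution $Z$ has $r(Z)\le2\|\delta\|_1\le\varepsilon_0$. The point $\tilde Z$ of Theorem 4.3 has the same fitted values, so it is also optimal. Hence a max-rank optimal solution has $t_i>0$ for all $i\notin L$. If $t_i=0$, then $i\in L$, and (4.2) gives the error bound.

(b) Let $\mu>0$. The bound on the duality gap gives
$$
r(Z(\mu))\le2\|\delta\|_1+N\mu\le\varepsilon_0 .
$$
The assertion for $i\in L$ follows from (4.2). Holding $y$ and $z$ fixed in the barrier problem shows that $Z(\mu)$ minimizes $B$ over $F(A(Z(\mu)))$. By Theorem 4.3, this set contains a point with trace at least $c_0$ at every sensor outside $L$. Lemma 4.4 now gives $t_i(Z(\mu))\ge c_0/\nu$ for $i\notin L$. The case $\mu=0$ follows by taking limits. ∎

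The linear order cannot be improved by any method. Moving one sensor by a small distance $\eta$ changes the exact data by $O(\eta)$, so the two configurations cannot be distinguished at that noise level.

Given a bound on the noise, the accuracy can also be verified after the computation. Let $X$ be the computed positions of a set $S$ of sensors, and suppose that a stress at $X$ gives $\lambda,\sigma>0$ in Lemma 4.1. Taking $Z'=(P_S,0)$ yields, for every $P$,
$$
\|X-P_S\|\le\Bigl(1+\frac{2\kappa}{\lambda}\Bigr)\frac{\|\delta\|+\|b_S-q_S(X)\|}{\sigma}.
\tag{4.5}
$$
For generic $P$ and small $\|\delta\|_1+\mu$, this verification succeeds at $Z(\mu)$ with $S=L$, and the right side is $O(\|\delta\|_1+\mu)$. Indeed, $J_L$ is injective near $P_L$, so the orthogonal projection onto $\ker J_L(X)^T$ is continuous there. Projecting and normalizing the stress of Theorem 4.2 keeps $\lambda$ bounded away from zero, and $\sigma$ is continuous.

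Two planar examples show that genericity is needed for each half of Theorem 4.5(b). Both use the fact that $t_j=0$ forces $T_{ij}=0$, so that a sensor with zero trace acts as an anchor for its neighbors.

*Example 1 (the gap can fail).* This example is of the kind found in [14]. Take anchors $a_1=(-1,0)$, $a_2=(1,0)$, $a_3=(1,1)$ and sensors $p_1=(0,0)$, $p_2=(0,1)$. Join sensor 1 to all three anchors, and join sensor 2 to $a_1$, $a_2$, and sensor 1. Reflecting $p_2$ in the horizontal axis preserves the data, so $2\notin L$.

For small $\eta>0$, let $b$ be the exact data of the positions $(0,\eta)$ and $(0,-1)$. Then $\|\delta\|_1=O(\eta)$, and the optimal set of (2.1) is $F(b)$. The equations $\|x-s\|^2+t=\|x^*-s\|^2$ for three noncollinear points $s$ force $x=x^*$ and $t=0$. Applying this to sensor 1 and then to sensor 2 shows that the optimal solution is unique and has zero traces. The error of sensor 2 is nevertheless $2$.

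*Example 2 (the rate can fail).* We use a chain of degeneracies of the type familiar from facial reduction [6, 16]. Let $v_k=(1,0)$ for odd $k$ and $v_k=(0,1)$ for even $k$. Let $p_0=0$ be an anchor, and put $p_k=p_{k-1}+v_k$ and $a_k=p_k+v_k$ for $k=1,\dots,n$. Join sensor $k$ to node $k-1$ and to the anchor $a_k$.

With exact data, suppose that node $k-1$ is correctly placed and has zero trace. Adding the two constraints of sensor $k$ gives $\|x_k-p_k\|^2+t_k=0$. By induction, $L=V$.

Now add $\rho>0$ to the squared lengths of the two anchor edges of sensor 1, and take $x_1=p_1+\sqrt\rho\,v_2$. Suppose inductively that, as $\rho\to0$,
$$
u_k:=x_k-p_k=h_kv_{k+1}+o(h_k),\qquad h_k=\rho^{2^{-k}}.
$$
Place $x_{k+1}$ at unit distance from both $x_k$ and $a_{k+1}$, on the side toward $v_{k+2}$. The midpoint of $x_k$ and $a_{k+1}$ is $p_{k+1}+u_k/2$, and the squared distance from $x_{k+1}$ to this midpoint is
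$$
1-\tfrac14\|2v_{k+1}-u_k\|^2=h_k+o(h_k).
$$
Hence $u_{k+1}=\sqrt{h_k}\,v_{k+2}+o(\sqrt{h_k})$, which continues the induction. We obtain an optimal solution of (2.1) in which sensor $n\in L$ has error $(1+o(1))\rho^{2^{-n}}$, although $\|\delta\|_1=2\rho$.

## 5. Comparison to other approaches

### 5.1. Comparison with the robust ESDP

With a uniform tolerance $\rho$, the relaxation of [14] consists of the points satisfying $|A(Z)_e-b_e|\le\rho$ for all $e\in E$. Let $Z^\rho$ minimize $B$ over this set. For generic positions, the square root in the error bound of [14] can be removed.

**Corollary 5.1.** *For generic $P$, there is $C'>0$ such that, whenever $0<\rho\le1$ and $\|\delta\|_\infty\le\rho/2$, the point $Z^\rho$ satisfies*
$$
\|x_i-p_i\|\le C'\,t_i\qquad\forall i\in V.
$$

*Proof.* The point $(P,\frac\rho4I)$ is feasible and has positive definite blocks. Lemma 4.4 therefore gives $t_i\ge\rho/(4\nu)$ for all $i$. Since $r(Z^\rho)\le\frac32|E|\rho$, the claim for $i\in L$ follows from (4.2).

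Every noiseless solution is also feasible. By Proposition 2.1 and Lemma 4.4, the traces outside $L$ are bounded below by a positive constant independent of $\rho$ and $\delta$. The errors are bounded because the residual is bounded. This proves the claim for $i\notin L$. ∎

### 5.2. Comparison with NSDP and the full SDP

Consider blocks indexed by any family of sensor sets that covers every sensor and every edge of $N_x$. The full SDP uses the single set $V$, and NSDP uses each sensor together with its sensor neighbors. Define the points, the cone $K$, model (2.1), and its central path with these blocks.

Our proof of Lemma 3.1 does not apply to larger blocks, so we do not obtain the test for individual sensors. The test for the network as a whole does extend.

**Theorem 5.2.** *For any such relaxation and generic $P$, there are $C,c,\varepsilon>0$ such that the following hold whenever $\|\delta\|_1\le\varepsilon$ and $0\le\mu\le\varepsilon$. If the noiseless relaxation has a unique solution, then $Z(\mu)$ satisfies*
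$$
\|X-P\|+\max_it_i\le C(\|\delta\|_1+\mu).
$$
*Otherwise, $Z(\mu)$ satisfies $\max_it_i\ge c$.*

*Proof.* The cone $K$ is closed, convex, and semialgebraic. It contains the specified parts of Gram matrices, and its elements satisfy $T_{ii}\ge0$ and $T_{ij}^2\le T_{ii}T_{jj}$. The boundedness of points with bounded residual, Proposition 2.1, and Lemmas 3.3 and 3.4 for $S=V$ use only these properties. Lemma 4.4 holds by evaluating any block that contains sensor $i$. As before, $r(Z(\mu))=O(\|\delta\|_1+\mu)$.

Suppose that the noiseless solution is unique. By Lemma 3.4 and compactness, there is $\alpha>0$ such that
$$
\|J(P)U+\Delta W\|\ge\alpha\|(U,W)\|\qquad\text{whenever } W\in K.
$$
Taking $U=X-P$ and $W=T+U^TU$ and using (3.1) proves the first assertion.

Suppose that it is not unique. We claim that, for some $c_0>0$ and all points $Z$ of sufficiently small residual, $F(A(Z))$ contains a point with $\max_it_i\ge c_0$. If not, there is a convergent sequence $Z^k=(X^k,T^k)$ with $r(Z^k)\to0$ such that the largest trace on $F(A(Z^k))$ tends to zero. In particular, $T^k\to0$, so $q(X^k)\to q(P)$.

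The points (4.4) with $S=V$ lie in $F(A(Z^k))$. By Lemma 3.3 they converge to $Z^V(q(P))$, which has a positive trace by Proposition 2.1. This contradiction proves the claim. Lemma 4.4 then gives the second assertion for $\mu>0$, and the case $\mu=0$ follows by taking limits. ∎

## 6. Future directions

For generic positions and small noise, the traces of the original ESDP model identify the same sensors as the noiseless test, and those sensors are located with the optimal order of accuracy.

Several questions remain. The error constant can be bounded from a stress by (4.5), but the constants $c$ and $\varepsilon$ of Theorem 4.5 come from a compactness argument. Estimates for random geometric networks would show how much noise the test tolerates in practice. It would also be useful to have an efficiently checkable condition that excludes the exceptional configurations. Finally, Theorem 5.2 leaves open whether a zero trace at a single sensor generically remains a certificate of accuracy for noisy NSDP and SDP.
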